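\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.2in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{ndef}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{pfa}[lemma]{Proof}
\newenvironment{npf}[1]{\begin{pfa}[\textbf{for Proposition~\ref{#1}}]}{\hfill$\Box$\end{pfa}}
\newcommand{\claim}[2]{\par\smallskip\emph{Claim #1: #2}}

\newcommand{\Gm}{\mathbf{Gm}}
\newcommand{\Sm}{\mathbf{Sm}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\ep}{\varepsilon}
\newcommand{\base}{\operatorname{base}}

\begin{document}

\title[Equivalences and Isomorphisms of Games]{Equivalences and Isomorphisms in Categories of Extensive-Form Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Streufert characterized the isomorphisms of $\Gm$, his category for extensive-form games, as the node bijections which match trees, information sets, actions, players, and preferences. This paper strengthens both directions of that result. First, every self-equivalence of $\Gm$ is given by a unique natural family of such bijections, except that it may reverse all preferences in all games at once. The same holds for every equivalence between full subcategories which contain certain test games with at most three runs and are closed under adding a forced first move. These include the finite games, the perfect-recall games, and the perfect-information games. The number three cannot be lowered. Second, if a game is finitely branching and its utilities are of Baire class one, then a surjective morphism out of it is an isomorphism whenever some morphism back is surjective, and likewise for root-preserving injective morphisms. Further, two finitely branching games with continuous utilities are isomorphic whenever the same finite-run games have root-preserving injective morphisms into both. These last two results fail for Baire-class-two and for semicontinuous utilities, respectively.
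\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Two games can be called the same because their nodes can be matched, or because they stand in the same relations to other games. Streufert 2026 connects these two ideas in his category $\Gm$. His main result (Proposition 4.4 there, together with Proposition 4.3) says that a morphism is invertible iff it is a bijection of nodes which matches information sets, players, and preferences exactly. This paper strengthens each direction of that characterization.

First consider necessity. Here the hypothesis that two games are isomorphic is weakened to the hypothesis that some equivalence of categories takes one to the other. An equivalence is only required to respect arrows and their composition, and it does not come with any map of nodes. Nonetheless, Proposition~\ref{rigid} shows that every self-equivalence of $\Gm$ is given by a unique natural family of node bijections. These bijections satisfy Streufert's conditions, apart from a possible reversal of preferences which is common to all players of all games. The proposition holds more generally for equivalences between ``ample'' full subcategories, which are those that contain certain test games with at most three runs and are closed under adding a forced first move (Definition~\ref{ample}). Proposition~\ref{local} then shows that any game is determined, up to isomorphism and reversal, by the abstract pattern of arrows that it receives from games with at most three runs. Two runs do not suffice for either result.

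Second consider sufficiency. For a finitely branching game whose utilities are of Baire class one, Proposition~\ref{csb} replaces all the conditions on information sets, players, and preferences by a comparison of size. A morphism out of such a game is invertible iff it is surjective and there is some surjective morphism back, however unrelated. The same holds with root-preserving injections in place of surjections. For two finitely branching games with continuous utilities, Proposition~\ref{pieces} needs no morphism between them at all. They are isomorphic iff the same finite-run games have root-preserving injective morphisms into both.

\subsection{Placement in Literature}

The closest work is Streufert 2026 and its earlier version Streufert 2021. A previous characterization of isomorphisms, for node-and-choice games, is Streufert 2020, Theorem 3.4. Categories of simultaneous-move games are studied by Tohm\'e and Viglizzo 2023 and by Kawamori 2026. Duzi, Szeptycki, and Tholen 2024 and 2025 develop limits, factorizations, and Fra\"iss\'e theory for two-player perfect-information games. The equivalences between categories of extensive-form games do not seem to have been determined before.

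Outside game theory, the problem of finding all self-equivalences of a category goes back to Freyd 1964. Clark and Bergman 1973 solve it for rings, where passage to the opposite ring plays the part that reversal plays here. Van Dobben de Bruyn 2019 solves it for schemes. Appendix~\ref{appC} follows the general plan of these works, which is to recover the underlying set and then each layer of structure. Recognizing special objects by a linear order on the arrows into them is also a known device (van Dobben de Bruyn 2019, Proposition 3.5; the ``paths'' of Abramsky and Reggio 2023). Lemma~\ref{dense} says that the games with at most three runs are left adequate, or dense, in the sense of Isbell 1960.

For rooted trees with no further structure, Propositions~\ref{csb} and~\ref{pieces} reduce to standard facts. A root-preserving self-embedding of a locally finite tree is onto, and such a tree is determined by its finite truncations (Halin 1973; Tyomkyn 2009, Lemmas 4 and 5). The counting and diagonal arguments behind these facts are reused in Appendix~\ref{appD}. They do not control preferences over infinite runs, and Appendix~\ref{appA} shows that both propositions are false without a hypothesis on utilities. In another category of games, Ba\v{s}i\'c, Ellis, Ernst, Popovi\'c, and Sieben 2023 (Example 5.5) give non-isomorphic objects with injective morphisms in both directions.

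\subsection{Motivation and related research}

Streufert 2026 (Section 1.3) asks what should make a translation between two styles of game specification correct. Proposition~\ref{rigid} gives an answer for styles which form ample categories. It suffices that the translation be an equivalence, and that it take one particular two-run game to an isomorphic game (Section~\ref{conseq}). Every game is then isomorphic to its translation. Hence Nash and subgame-perfect equilibria are carried over, since both are invariant under isomorphisms (Streufert 2021).

The proposition also shows that some translations cannot exist. By Streufert 2021, the choice-set games are, up to isomorphism, the games without absentmindedness. So their inclusion into $\Gm$ is not an equivalence. Proposition~\ref{classify} shows that no other functor into $\Gm$ is one either.

An ample category places no uniform bound on the number of players or on the length of runs. Thus Proposition~\ref{rigid} does not cover, for instance, equivalences defined only on two-player games.

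\subsection{Organization}

Section~\ref{sec2} recalls $\Gm$ and defines ample categories. Section~\ref{sec3} treats equivalences, and Section~\ref{sec4} treats finitely branching games. Appendix~\ref{appA} contains the counterexamples. Appendices \ref{appB}, \ref{appC}, and \ref{appD} contain the proofs for Sections \ref{sec2}, \ref{sec3}, and \ref{sec4}.

\section{Definition of Ample Categories}\label{sec2}

\subsection{Games}

The definitions of game and morphism are those of Streufert 2026. An \emph{out-tree} is a directed graph $(X,E)$ in which each node is reached by exactly one walk from a \emph{root} $r$. The number of edges in that walk is the \emph{depth} of the node. Write $x\preccurlyeq y$ if there is a walk from $x$ to $y$, and $x\prec y$ if also $x\neq y$. If $xy\in E$, call $y$ a \emph{child} of $x$ and write $x=p(y)$. Nodes with children are \emph{decision nodes} and form the set $W$. The others are \emph{end nodes}. A \emph{run} is the node set of a walk from $r$ which is infinite or stops at an end node. The set of runs is $\ZZ$.

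A \emph{game} $\Gamma$ consists of an out-tree and the following data:
\begin{itemize}
\item a partition of $W$ into \emph{information sets};
\item an \emph{action} $\lambda(xy)$ for each edge, such that the edges leaving a node $x$ have distinct actions, and the set $F(x)$ of these actions is constant on each information set;
\item a surjection $\kappa$ from $W$ to a set of \emph{players}, constant on each information set;
\item a \emph{utility function} $U_i\colon\ZZ\to[-\infty,\infty]$ for each player $i$.
\end{itemize}
A game has \emph{perfect information} if its information sets are singletons.

Three relations will carry this structure. For nonroot nodes $y,y'$, decision nodes $x,x'$, and runs $Z_1,Z_2$, write
\begin{align*}
y\approx y'\quad&\text{if $p(y),p(y')$ share an information set and $\lambda(p(y)y)=\lambda(p(y')y')$},\\
x\equiv x'\quad&\text{if $\kappa(x)=\kappa(x')$},\\
Z_1\lesssim_x Z_2\quad&\text{if $U_{\kappa(x)}(Z_1)\le U_{\kappa(x)}(Z_2)$}.
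\end{align*}
If $y\approx y'$ and $y\ne y'$, then $p(y)\equiv p(y')$ and $p(y)\neq p(y')$.

\subsection{Morphisms}

A \emph{tree map} is a function $\tau\colon X\to X'$ which takes edges to edges and end nodes to end nodes. It adds the depth of $\tau(r)$ to the depth of every node. Call it \emph{rooted} if $\tau(r)=r'$. Every surjective tree map is rooted. The \emph{run transformation} $\zeta=\zeta_\tau$ takes a run $Z$ to the unique run containing $\tau(Z)$. Note that $\zeta_{\tau'\circ\tau}=\zeta_{\tau'}\circ\zeta_\tau$.

A \emph{morphism} $\tau\colon\Gamma\to\Gamma'$ of $\Gm$ is a tree map such that
\begin{enumerate}
\item[(M1)] each information set is mapped into an information set;
\item[(M2)] the map $\lambda(xy)\mapsto\lambda'(\tau(x)\tau(y))$ on $F(x)$ is the same for all $x$ in an information set;
\item[(M3)] $x\equiv x'$ implies $\tau(x)\equiv\tau(x')$;
\item[(M4)] $Z_1\lesssim_xZ_2$ implies $\zeta(Z_1)\lesssim_{\tau(x)}\zeta(Z_2)$.
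\end{enumerate}
A morphism is called injective or surjective if it is so on nodes. The next proposition restates this definition, and Streufert's characterization of isomorphisms, in the form used below.

\begin{prop}\label{rel}
(a) A tree map is a morphism iff it preserves $\approx$, $\equiv$, and $\lesssim$. (b) A morphism is an isomorphism iff it is bijective and also reflects these three relations. (Proof~\ref{relp}.)
\end{prop}

Let the \emph{reversal} $-\Gamma$ be the game $\Gamma$ with each $U_i$ replaced by $-U_i$, and let $+\Gamma=\Gamma$. A function is a morphism $\Gamma\to\Gamma'$ iff it is a morphism $-\Gamma\to-\Gamma'$. So reversal is an automorphism of $\Gm$.

\begin{ndef}
For a sign $\ep$, an \textbf{$\ep$-isomorphism} from $\Gamma$ to $\Gamma'$ is an isomorphism $\ep\Gamma\to\Gamma'$.
\end{ndef}

Thus an $\ep$-isomorphism is a node bijection which matches edges, information sets, actions, and players. It matches every player's preferences if $\ep=+1$, and it reverses every player's preferences if $\ep=-1$.

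\subsection{Probes and ample categories}

Call a game \emph{small} if it has at most three runs. Call a two-run game a \emph{link} if $\equiv$ has exactly one nonsingleton class, and this class is an information set consisting of two $\preccurlyeq$-incomparable nodes. A \emph{probe} is a link or a small perfect-information game.

For a player $i$ of $\Gamma$, form $\Gamma^i$ by adding a new root whose only child is $r$. The new root is a singleton information set of player $i$, and each run keeps its utilities. The inclusion $\Gamma\to\Gamma^i$ preserves and reflects $\approx$, $\equiv$, and $\lesssim$.

\begin{ndef}\label{ample}
A full subcategory $\CC$ of $\Gm$ is \textbf{ample} if the following hold up to isomorphism.
\begin{enumerate}
\item[(A1)] $\CC$ contains every probe, with two permitted exceptions. Probes with an infinite run are not required if no game in $\CC$ has an infinite run. Links are not required if every game in $\CC$ has perfect information.
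\item[(A2)] If $\CC$ contains $\Gamma$, then it contains $\Gamma^i$ for each player $i$ of $\Gamma$.
\end{enumerate}
\end{ndef}

By inspection, $\Gm$ is ample, and so is its full subcategory $\Sm$ of small games. So is the full subcategory defined by any combination of these properties: finiteness, countability, finite branching, having no infinite run, perfect information, perfect recall, and no-absentmindedness. (Perfect recall means that the walks to two nodes in an information set of player $i$ pass through the same sequence of $i$'s information sets and actions. No-absentmindedness means that no information set contains nodes $x\prec y$.)

\section{Equivalences}\label{sec3}

\subsection{Characterization}

The first proposition is the main result.

\begin{prop}\label{rigid}
Suppose $\Phi\colon\CC\to\DD$ is an equivalence between ample categories. Then there is a unique pair $(\ep,\eta)$ such that $\ep$ is a sign, $\eta$ assigns to each game $\Gamma$ of $\CC$ an $\ep$-isomorphism $\eta_\Gamma$ from $\Gamma$ to $\Phi\Gamma$, and
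\begin{equation}\label{nat}
\Phi(\tau)\circ\eta_\Gamma=\eta_\Delta\circ\tau\quad\text{for every morphism $\tau\colon\Gamma\to\Delta$ of $\CC$}.
\end{equation}
(Proof~\ref{rigidp}.)
\end{prop}

Call $\ep$ the \emph{sign} of $\Phi$. The next proposition requires an equivalence only on the small games, and applies to arbitrary $\Gamma$ and $\Gamma'$.

\begin{prop}\label{local}
For any games $\Gamma$ and $\Gamma'$, the following are equivalent.
\begin{enumerate}
\item[(a)] For some sign $\ep$, there is an $\ep$-isomorphism from $\Gamma$ to $\Gamma'$.
\item[(b)] Some equivalence between ample categories takes $\Gamma$ to a game isomorphic to~$\Gamma'$.
\item[(c)] There are an equivalence $\Phi\colon\Sm\to\Sm$ and, for each small $T$, a bijection $\beta\colon\Gm(T,\Gamma)\to\Gm(\Phi T,\Gamma')$, such that $\beta(h\circ u)=\beta(h)\circ\Phi(u)$ for all $h\colon T\to\Gamma$ and all $u\colon T'\to T$ in $\Sm$.
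\end{enumerate}
Further, the following hold.
\begin{enumerate}
\item[(d)] In (c), let $(\ep,\eta)$ be the pair given by Proposition~\ref{rigid}. Then there is a unique $\ep$-isomorphism $\tau$ from $\Gamma$ to $\Gamma'$ such that $\beta(h)\circ\eta_T=\tau\circ h$ for all $h\colon T\to\Gamma$ with $T$ small.
\item[(e)] A morphism $\tau\colon\Gamma\to\Gamma'$ is an isomorphism iff every morphism from a small game to $\Gamma'$ factors uniquely through $\tau$. (Proof~\ref{localp}.)
\end{enumerate}
\end{prop}

Streufert's characterization corresponds to the case in which $\Phi$ is the identity and $\beta$ is composition with a given morphism. Appendix~\ref{extwo} shows that Propositions~\ref{rigid} and~\ref{local} both fail if ``small'' is changed to mean at most two runs.

\subsection{Consequences}\label{conseq}

\begin{prop}\label{classify}
Suppose $\CC$ and $\DD$ are ample.
\begin{enumerate}
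\item[(a)] They are equivalent iff, up to isomorphism, the games of $\DD$ are either exactly the games of $\CC$ or exactly their reversals.
\item[(b)] Two equivalences $\CC\to\DD$ are naturally isomorphic iff they have the same sign. In particular, $\Gm$ has exactly two self-equivalences up to natural isomorphism, namely the identity and reversal.
\item[(c)] No two of the following are equivalent: $\Gm$, and its full subcategories for no-absentmindedness, for perfect recall, and for perfect information. (Proof~\ref{classifyp}.)
\end{enumerate}
\end{prop}

For $d\ge1$, let $V_d$ be a one-player perfect-information game with two runs, which part at the root and have $1$ and $1+d$ edges. Let the player strictly prefer the longer run. Then $V_d$ is not isomorphic to $-V_d$. So an equivalence between ample categories has sign $+1$ iff it takes a copy of $V_1$ to a copy of $V_1$.

\section{Isomorphisms of Finitely Branching Games}\label{sec4}

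\subsection{Utilities of Baire class one}

A game is \emph{finitely branching} if each node has finitely many children. Give $\ZZ$ the topology with basic open sets $\{Z\mid x\in Z\}$ for $x\in X$. In a finitely branching game this space is compact and metrizable. A function $\ZZ\to[-\infty,\infty]$ is of \emph{Baire class one} if it is a pointwise limit of a sequence of continuous functions. It is of \emph{Baire class two} if it is a pointwise limit of a sequence of functions of Baire class one. For example, a sum of real stage payoffs, discounted or not, is of Baire class one whenever it converges in $[-\infty,\infty]$ along every run.

\begin{prop}\label{csb}
Suppose $\Gamma$ is finitely branching and its utility functions are of Baire class one. Let $\tau\colon\Gamma\to\Gamma'$ be a morphism to any game. Then the following are equivalent.
\begin{enumerate}
\item[(a)] $\tau$ is an isomorphism.
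\item[(b)] $\tau$ is rooted and injective, and so is some morphism $\Gamma'\to\Gamma$.
\item[(c)] $\tau$ is surjective, and so is some morphism $\Gamma'\to\Gamma$. (Proof~\ref{csbp}.)
\end{enumerate}
\end{prop}

The game may have infinite runs, infinite information sets, and infinitely many players. Appendix~\ref{exbaire} shows that the proposition fails for Baire class two, and that it fails without finite branching. Appendix~\ref{exroot} shows that, in (b), ``rooted'' cannot be dropped and ``injective'' cannot be weakened to ``monic''.

\subsection{Continuous utilities}

Call a game a \emph{piece} of $\Gamma$ if it has finitely many runs and has a rooted injective morphism to $\Gamma$.

\begin{prop}\label{pieces}
Two finitely branching games with continuous utility functions are isomorphic iff they have the same pieces. (Proof~\ref{piecesp}.)
\end{prop}

Appendix~\ref{exsemi} shows that this fails as soon as one utility function is merely upper semicontinuous.

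\appendix

\section{Examples}\label{appA}

\subsection{Two runs do not suffice}\label{extwo}

Consider the full subcategory of games with at most two runs. It satisfies (A2) and contains all probes with at most two runs. If a game has two finite runs, call the absolute difference of their lengths its \emph{gap}. For a set $S$ of positive integers, let $\Phi_S$ reverse the games whose gap lies in $S$, fix the other games, and leave all node maps unchanged.

If a morphism has constant $\zeta$, then (M4) holds whatever the utilities are. Otherwise $\zeta$ is a bijection between two-element sets. It then takes infinite runs to infinite runs and lengthens all finite runs by the same amount, so $\Phi_S$ reverses both source and target or neither. Thus $\Phi_S$ is a functor, and it is its own inverse. Since $\Phi_SV_d\cong V_d$ iff $d\notin S$, this gives continuum many pairwise non-isomorphic self-equivalences.

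For Proposition~\ref{local}(e), take a root with children $a,b,x$, and let $x$ have the single child $c$. An indifferent player 1 controls the root, and player 2 controls $x$. Player 2's utilities for the runs ending at $(a,b,c)$ are $(0,1,2)$ in $\Gamma$ and $(0,0,2)$ in $\Gamma'$. The identity on nodes is a non-invertible morphism $\Gamma\to\Gamma'$. Now take a morphism $h\colon T\to\Gamma'$, where $T$ has at most two runs. If $x$ is in the image of $h$, then the range of $\zeta_h$ consists of the run ending at $c$ and at most one other run, and the two games rank these alike. Otherwise player 2 does not enter (M4). So $h$ factors uniquely through $\Gamma$.

\subsection{Baire class two, and infinite branching}\label{exbaire}

Consider the binary tree whose nodes of depth $n$ are the residues modulo $2^n$. Its runs are the $2$-adic integers. Give it one player and perfect information. Let $U(z)=z$ if $z$ is a positive integer, and $U(z)=0$ otherwise. Let $U'$ agree with $U$ except that $U'(1)=2$. Both are pointwise limits of finitely supported functions, so both are of Baire class two. Call the resulting games $\Gamma$ and $\Gamma'$.

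The identity is a bijective morphism $\Gamma\to\Gamma'$, since $U'$ is a nondecreasing function of $U$. Subtracting $2$ is a bijective morphism $\Gamma'\to\Gamma$, since
\[U(z-2)=\max\{U'(z)-2,\,0\}.\]
Yet the games are not isomorphic, because only $\Gamma'$ has an indifference class with exactly two runs.

The same formulas apply to the tree which has a root and one end node for each integer. There $\ZZ$ is discrete, so the utilities are continuous. Hence Propositions~\ref{csb} and~\ref{pieces} both need finite branching.

\subsection{Roots and monomorphisms}\label{exroot}

Let $B$ be the perfect-information game on the tree of finite binary words, with a single indifferent player $i$. It is not isomorphic to $B^i$. The inclusion $B\to B^i$ is injective but not rooted. A rooted injective morphism $B^i\to B$ takes the new root to the empty word and each word $w$ to $0w$. Finally, the function $p$ of $B^i$ is a rooted morphism $B\to B^i$. Its run transformation is injective, so it is monic by Streufert 2026, Proposition 4.2.

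\subsection{Semicontinuous utilities}\label{exsemi}

Let $B'$ be $B$ with its utility changed to the indicator function of one run $Z_0$. This function is upper semicontinuous, and $B'$ is not isomorphic to $B$. The identity is a morphism $B'\to B$, so each piece of $B'$ is a piece of $B$. Conversely, take a rooted injective morphism $h\colon T\to B$, where $T$ has finitely many runs. Composing $h$ with coordinatewise addition modulo 2 of a suitable binary sequence moves the finite range of $\zeta_h$ off $Z_0$. The result is a rooted injective morphism $T\to B'$. So $B$ and $B'$ have the same pieces.

\section{For Definition of Ample Categories}\label{appB}

\begin{npf}{rel}\label{relp}
(a) It suffices to show that (M1) and (M2) together are equivalent to preservation of $\approx$. They imply it by inspection. Conversely, let $x$ and $x'$ share an information set, and take any $a$ in the nonempty set $F(x)=F(x')$. The children $y$ and $y'$ reached by $a$ satisfy $y\approx y'$. So $\tau(y)\approx\tau(y')$. This says that $\tau(x)$ and $\tau(x')$ share an information set, and that $a$ has the same image at $x$ as at $x'$.

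(b) A bijective tree map is rooted and commutes with $p$. So its inverse commutes with $p$ and is a tree map. Apply (a) to the inverse.
\end{npf}

Call a game \emph{free} if distinct decision nodes have distinct players. A free game has perfect information. A \emph{line} is a free game with one run. By Proposition~\ref{rel}, every tree map from a line to a game is a morphism. Call such a morphism $f$ a \emph{ray}, and let $\base f$ be the image of the root.

\begin{lemma}\label{witness}
Suppose $\CC$ is ample and closed under isomorphism, and $\Gamma$ is in $\CC$.
\begin{enumerate}
\item[(a)] If $x\in Z\in\ZZ$, there is a ray in $\CC$ with base $x$ and image $\{y\in Z\mid x\preccurlyeq y\}$.
\item[(b)] Two rays $f_1,f_2$ into $\Gamma$ in $\CC$ have the same base iff there are a morphism $h\colon T\to\Gamma$ in $\CC$ and rooted rays $g_1,g_2$ into $T$ with $f_j=h\circ g_j$. Here $T$ can be taken small.
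\item[(c)] If $y\approx y'$ are distinct nodes of depth at least two, there are a link $L$ in $\CC$ and a morphism $L\to\Gamma$ which takes two $\approx$-related nodes to $y$ and $y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a tree map $h$ from an out-tree $T$ to $\Gamma$, we always give the player at a decision node $t$ of $T$ the utility function $U_{\kappa(h(t))}\circ\zeta_h$. This secures (M4). Each game built below is a probe, and has an infinite run only if $\Gamma$ does.

(a) Make the indicated set a line, and take its inclusion.

(b) The condition clearly gives equal bases. Conversely, suppose the bases are equal. If the base is an end node, both lines have one node, and we take $h=f_1$. Otherwise glue the two lines at their roots, make the result $T$ a free game, and let $h$ restrict to $f_1$ and $f_2$.

(c) Take runs $Z\ni y$ and $Z'\ni y'$, which may coincide. Glue disjoint copies of them at the root, and let $h$ be the evident map to $\Gamma$. The copy of $p(y)$ in the first and the copy of $p(y')$ in the second are incomparable, and each has one child. Make them an information set with a player of its own, and give each other decision node its own player. The utilities are consistent because $p(y)\equiv p(y')$. The result is a link, and $h$ is a morphism by Proposition~\ref{rel}. Since $p(y)\ne p(y')$, the game $\Gamma$ has imperfect information, so (A1) puts the link in $\CC$.
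\end{proof}

\section{For Equivalences}\label{appC}

Through Proof~\ref{rigidp}, fix an equivalence $\Phi\colon\CC\to\DD$ between ample categories. We may replace $\CC$ and $\DD$ by their closures under isomorphism and extend $\Phi$. So assume that both are closed under isomorphism.

Call an object $S$ of $\CC$ \emph{serial} if, of any two morphisms of $\CC$ into $S$, one factors through the other.

\begin{lemma}\label{lines}
(a) A game $S_0$ of $\CC$ is a line iff there is a chain $S_0\to S_1\to S_2\to S_3$ of non-invertible morphisms between serial objects. (b) A ray $f$ in $\CC$ is rooted iff $u$ is invertible in every factorization $f=f'\circ u$ with $f'$ a ray in $\CC$.
\end{lemma}

\begin{proof}
We first prove two claims.

\claim{1}{Every line is serial.} Take morphisms $f\colon A\to P$ and $g\colon A'\to P$ into a line, with $g(r_{A'})\preccurlyeq f(r_A)$, say. Let $P'$ be the line formed by the nodes of $P$ from $g(r_{A'})$ onward. Then $f$ is a morphism into $P'$. Also $g$ maps any one run of $A'$ bijectively onto $P'$. The inverse $s\colon P'\to A'$ of this bijection is a tree map, hence a morphism, and $f=g\circ(s\circ f)$.

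\claim{2}{A serial game $S$ has one run, and its nonroot decision nodes have distinct players.} Two distinct runs would give two rooted rays, neither of whose images contains the other. So $S$ has one run. Let $P$ be the line on the tree of $S$. Suppose two distinct nonroot nodes of $S$ share a player. Let $A$ be $S$ without its root, with the same players at the remaining nodes and with perfect information. Both $P$ and $A$ are in $\CC$ by (A1). The morphism $P\to S$ does not factor through the inclusion $A\to S$, which misses the root. The inclusion $A\to S$ does not factor through $P\to S$, by (M3). This is a contradiction.

\smallskip
(a) If $S_0$ is a line, add a new root with a new player three times, and apply Claim 1. Conversely, take such a chain. By Claim 2 each $S_k$ has one run, so each morphism in the chain is injective, and is bijective if rooted.

Suppose all three are rooted. Let $c_k$ be the number of unordered pairs of distinct $\equiv$-related nodes of $S_k$, plus the number of unordered pairs of distinct $\approx$-related nodes. By Claim 2 there is at most one pair of the first kind, and hence at most one of the second. So $0\le c_k\le2$. But Proposition~\ref{rel}(b) gives $c_0<c_1<c_2<c_3$, which is impossible.

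So the composite is not rooted. It therefore maps the decision nodes of $S_0$ injectively to nonroot decision nodes of $S_3$. By Claim 2 and (M3), $S_0$ is free.

(b) If $f$ is rooted, so is $u$, and a rooted morphism between lines is invertible. If $f$ is not rooted, let $f'$ be the rooted ray onto the run which contains the image of $f$. Then $u$ is not surjective.
\end{proof}

\begin{lemma}\label{trees}
There are out-tree isomorphisms $\eta_\Gamma$, from the tree of $\Gamma$ to the tree of $\Phi\Gamma$, which satisfy \eqref{nat}.
\end{lemma}

\begin{proof}
Lemmas~\ref{lines} and~\ref{witness}(b) apply to both $\CC$ and $\DD$. They describe lines, rooted rays, and equality of bases in terms of arrows alone. So $\Phi$ preserves and reflects all three. Every node is the base of a ray by Lemma~\ref{witness}(a). Hence
\begin{equation}\label{eta}
\eta_\Gamma(\base f)=\base\Phi(f)
\end{equation}
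defines an injection. Every ray into $\Phi\Gamma$ has the form $\Phi(f)$ after composition with an isomorphism of lines, so $\eta_\Gamma$ is onto.

Next, $x\preccurlyeq y$ iff there are rays $f\colon P\to\Gamma$ and $u\colon Q\to P$ with $x=\base f$ and $y=\base(f\circ u)$. So $\eta_\Gamma$ preserves and reflects $\preccurlyeq$, and is an isomorphism of out-trees. Finally, both sides of \eqref{nat} take $\base f$ to $\base\Phi(\tau\circ f)$.
\end{proof}

For games on the same tree, write $\Gamma\le\Delta$ if the identity on nodes is a morphism $\Gamma\to\Delta$. Identify $\Gamma$ with $\Delta$ if $\Gamma\le\Delta\le\Gamma$, that is, if they have the same $\approx$, $\equiv$, and $\lesssim$. The games of $\CC$ on an out-tree $T$ then form a poset $\CC_T$, and likewise for $\DD$.

Let $\Gamma^*$ be the game on the tree of $\Gamma$ for which $\eta_\Gamma\colon\Gamma^*\to\Phi\Gamma$ is an isomorphism. By \eqref{nat} and the fullness of $\Phi$,
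\begin{equation}\label{star}
\text{a function is a morphism $\Gamma\to\Delta$ iff it is a morphism $\Gamma^*\to\Delta^*$}.
\end{equation}
So $\Gamma\mapsto\Gamma^*$ is injective. It is also onto $\DD$. Indeed, any $\Delta$ in $\DD$ admits an isomorphism $\sigma\colon\Gamma_0^*\to\Delta$ for some $\Gamma_0$ in $\CC$. Transport $\Gamma_0$ along $\sigma$ to a game $\Gamma$ on the tree of $\Delta$. By \eqref{star}, $\sigma$ is an isomorphism $\Gamma_0^*\to\Gamma^*$, so $\Gamma^*=\Delta$.

Thus $*$ restricts to an order isomorphism $\CC_T\to\DD_T$ for each $T$. The next three lemmas use only ampleness and the fact that $*$ is a tree-preserving bijection satisfying \eqref{star}. The inverse of $*$ is such a bijection too, and ``by symmetry'' refers to this. Note that $\CC$ has a game with an infinite run iff $\DD$ does. Call an out-tree with at most three runs \emph{admissible} if it is finite or if $\CC$ has such a game. By (A1), every perfect-information game on an admissible tree lies in both $\CC$ and $\DD$.

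\begin{lemma}\label{players}
$\Gamma$ and $\Gamma^*$ have the same relation $\equiv$.
\end{lemma}

\begin{proof}
Let $T$ be an admissible tree with one run. For decision nodes $x\prec y$, let $T[x,y]$ be the perfect-information game in which $x$ and $y$ are the only distinct nodes sharing a player. The line is the least element of $\CC_T$. Every other element lies above some $T[x,y]$, and these games are pairwise incomparable. So they are the atoms of $\CC_T$, and likewise of $\DD_T$. Hence $*$ fixes the line, and $T[x,y]^*=T[x^*,y^*]$ for some $x^*\prec y^*$.

\claim{1}{$x^*=x$.} For a node $z$, let $T_z$ be the part of $T$ from $z$ onward. Then $z\preccurlyeq x$ iff the inclusion is a morphism to $T[x,y]$ from some element of $\CC_{T_z}$ other than the line. The same description holds in $\DD$. So \eqref{star} shows that $z\preccurlyeq x$ iff $z\preccurlyeq x^*$.

\claim{2}{$y^*=y$.} Suppose $y^*\prec y$. Form a perfect-information game $\Delta$ from $T[x,y]$ by giving $y^*$ a second child $e$, which is an end node, and taking constant utilities. The inclusion $T[x,y]\to\Delta$ is a morphism, so $x^*\equiv y^*$ in $\Delta^*$. Let $T'$ be the run ending at $e$. Then the inclusion $T'[x^*,y^*]\to\Delta^*$ is a morphism. By \eqref{star}, the inclusion is also a morphism to $\Delta$ from some game on $T'$ other than the line. So two distinct nodes of $T'$ share a player in $\Delta$. This is false, because $y\notin T'$. By symmetry, $y\prec y^*$ is impossible too.

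\claim{3}{In any $\Gamma$, decision nodes $x\prec y$ share a player in $\Gamma$ iff they do so in $\Gamma^*$.} Let $T$ be a run through $y$. Then $x\equiv y$ in $\Gamma$ iff the inclusion $T[x,y]\to\Gamma$ is a morphism, and likewise for $\Gamma^*$. Apply \eqref{star} and Claims 1 and 2.

\smallskip
Finally, take any $x\equiv y$ in $\Gamma^*$. Let $\Delta=\Gamma^{\kappa(x)}$, which is in $\CC$ by (A2), and call its root $r^+$. The inclusion $\Gamma^*\to\Delta^*$ is a morphism, so $x\equiv y$ in $\Delta^*$. Claim 3 gives $r^+\equiv x$ in $\Delta^*$. So $r^+\equiv y$ in $\Delta^*$, and by Claim 3 also in $\Delta$. Hence $x\equiv y$ in $\Gamma$. The converse holds by symmetry.
\end{proof}

\begin{lemma}\label{prefs}
There is a sign $\ep$ such that, for every $\Gamma$, the games $\ep\Gamma$ and $\Gamma^*$ have the same relation $\lesssim$.
\end{lemma}

\begin{proof}
Let $T$ be an admissible tree with two runs $Z_1,Z_2$. For $s\colon W\to\{\pm1\}$, let $T[s]$ be the free game in which the player at $x$ strictly prefers $Z_2$ if $s(x)=+1$, and strictly prefers $Z_1$ if $s(x)=-1$. For any game $\Delta$ on $T$, we have $T[s]\le\Delta$ iff, at each $x$, the player of $\Delta$ weakly prefers the run selected by $s(x)$. So every game on $T$ lies above some $T[s]$, and the games $T[s]$ are pairwise incomparable. They are therefore the minimal elements of both $\CC_T$ and $\DD_T$. Write $T[s]^*=T[s^*]$.

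\claim{1}{$s^*=\ep(T,s)\,s$ for some sign $\ep(T,s)$.} For $x\neq y$, we have $s(x)=s(y)$ iff there is a $\Delta$ in $\CC_T$ in which $x\equiv y$ and below which $T[s]$ is the only minimal element. Indeed, if $s(x)=s(y)$, obtain $\Delta$ from $T[s]$ by merging the two players. If $s(x)\ne s(y)$, then in any $\Delta\ge T[s]$ with $x\equiv y$ the player at $x$ is indifferent, so changing $s(x)$ gives a second minimal element below $\Delta$. The same description holds in $\DD_T$. By Lemma~\ref{players}, then, $s(x)=s(y)$ iff $s^*(x)=s^*(y)$. This proves the claim.

\smallskip
Exchanging $Z_1$ and $Z_2$ negates both $s$ and $s^*$, so it does not affect $\ep(T,s)$. Now let $h\colon T'\to T$ be an injective tree map between admissible two-run trees, with runs numbered compatibly. Then $h$ is a morphism $T'[t]\to T[s]$ iff $t=s\circ h$. So \eqref{star} gives $(s\circ h)^*=s^*\circ h$, that is,
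\begin{equation}\label{restrict}
\ep(T',s\circ h)=\ep(T,s).
\end{equation}

\claim{2}{$\ep(T,s)$ does not depend on $s$.} Form $\hat T$ by placing two new nodes $r_0\prec r_1$ before the root of $T$. Extend each $s$ to $\hat s$ by $\hat s(r_0)=\hat s(r_1)=+1$. Let $J$ be the free game on $\hat T$ in which the players at $r_0$ and $r_1$ strictly prefer the second run and all others are indifferent. The minimal elements below $J$ are the games $\hat T[\hat s]$. So those below $J^*$ are the games $\hat T[\hat s^*]$, and by \eqref{restrict} each satisfies
\[\hat s^*(r_0)=\hat s^*(r_1)=\ep(T,s).\]
If both signs occurred, the player at $r_0$ would be indifferent in $J^*$. Changing some $\hat s^*$ at $r_0$ alone would then give a minimal element below $J^*$ with different values at $r_0$ and $r_1$. This contradicts the display.

\smallskip
Say that two distinct runs have \emph{type} $(m,n)$ if they have $m$ and $n$ edges after their last common node. Here $m$ and $n$ range over the positive integers, together with $\infty$ if infinite trees are admissible. By Claim 2 and \eqref{restrict}, $\ep(T,s)$ depends only on the type of the runs of $T$. Write it as $\ep(m,n)=\ep(n,m)$.

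\claim{3}{Suppose runs $Z_1,Z_2$ of a game $\Gamma$ in $\CC$ have type $(m,n)$. Then the root's player ranks them in $\Gamma^*$ as in $\ep(m,n)\Gamma$.} Let $T=Z_1\cup Z_2$. Then $Z_1\lesssim_rZ_2$ in $\Gamma$ iff the inclusion $T[s]\to\Gamma$ is a morphism for some $s$ with $s(r)=+1$. Similarly $Z_2\lesssim_rZ_1$ iff this holds for some $s$ with $s(r)=-1$. The same is true of $\Gamma^*$. Apply \eqref{star} and $s^*=\ep(m,n)s$.

\claim{4}{$\ep(m,n)$ is constant.} Take a tree with three runs, of lengths $m,n,k$, which meet only at the root. Suppose $\ep(m,n)$, $\ep(m,k)$, and $\ep(n,k)$ are not all equal. Then two of the three pairs of runs have one sign and the third pair has the other. Number the runs so that the third pair is $\{Z_1,Z_3\}$. Let $\Gamma$ be the one-player perfect-information game with $U(Z_j)=j$. By Claim 3, the strict preference of the root's player in $\Gamma^*$ has a cycle, which is impossible. So the three signs are equal for all $m,n,k$. Hence $\ep(m,n)=\ep(m,k)=\ep(k,l)$ for all $m,n,k,l$.

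\smallskip
Let $\ep$ be this constant. The reversals of the games in $\DD$ also form an ample category, and reversal does not change which functions are morphisms. So we may replace each $\Gamma^*$ by $\ep\Gamma^*$ and assume $\ep=+1$. By Claim 3, the root's player then has the same preferences in $\Gamma$ as in $\Gamma^*$, for every $\Gamma$.

Now suppose $Z_1\lesssim_xZ_2$ in $\Gamma^*$, and let $\Delta=\Gamma^{\kappa(x)}$. Identify the runs of $\Gamma$ with those of $\Delta$. The inclusion $\Gamma^*\to\Delta^*$ is a morphism, so $Z_1\lesssim_xZ_2$ in $\Delta^*$. The player at $x$ is the root's player in $\Delta$, and by Lemma~\ref{players} also in $\Delta^*$. So $Z_1\lesssim_xZ_2$ in $\Delta$, and hence in $\Gamma$. The converse holds by symmetry.
\end{proof}

\begin{lemma}\label{choices}
$\Gamma$ and $\Gamma^*$ have the same relation $\approx$.
\end{lemma}

\begin{proof}
As in the previous proof, we may assume $\ep=+1$. Then $*$ changes neither $\equiv$ nor $\lesssim$.

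\claim{1}{$L^*=L$ for every link $L$ in $\CC$.} Let $L_0$ be $L$ with its two-node information set split. Only those two nodes share a player, and each has one child. So $L_0$ and $L$ are the only games on this tree with the relations $\equiv$ and $\lesssim$ of $L$. Both are in $\CC$, so $*$ permutes them. Since $L_0<L$ and $*$ preserves order, it fixes both.

\claim{2}{The two relations agree on nodes of depth at least two.} Let $y\approx y'$ be distinct nodes of depth at least two in $\Gamma$. Take the morphism $L\to\Gamma$ of Lemma~\ref{witness}(c). By Claim 1 and \eqref{star} it is also a morphism $L\to\Gamma^*$. So $y\approx y'$ in $\Gamma^*$. The converse holds by symmetry.

\smallskip
Finally, take any $y\approx y'$ in $\Gamma^*$, and let $\Delta=\Gamma^{\kappa(r)}$. By \eqref{star}, $y\approx y'$ in $\Delta^*$, where both nodes have depth at least two. By Claim 2, $y\approx y'$ in $\Delta$, and hence in $\Gamma$. The converse holds by symmetry.
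\end{proof}

\begin{npf}{rigid}\label{rigidp}
Lemmas \ref{players}--\ref{choices} give $\Gamma^*=\ep\Gamma$ for every $\Gamma$. So the maps $\eta_\Gamma$ of Lemma~\ref{trees} are $\ep$-isomorphisms, and they satisfy \eqref{nat}. For uniqueness, take any pair as in the proposition. Applying \eqref{nat} to a ray and evaluating at the root gives \eqref{eta}, which determines $\eta$. Then $\ep$ is determined by any game in which some player has a strict preference, and (A1) provides such a game.
\end{npf}

\begin{lemma}\label{dense}
Let $\Gamma$ and $\Gamma'$ be games. Suppose that functions $\beta\colon\Gm(T,\Gamma)\to\Gm(T,\Gamma')$, one for each small $T$, satisfy $\beta(h\circ u)=\beta(h)\circ u$ for all morphisms $u$ of $\Sm$. Then there is a unique morphism $\tau\colon\Gamma\to\Gamma'$ with $\beta(h)=\tau\circ h$ for all $h$.
\end{lemma}

\begin{proof}
We must put $\tau(\base f)=\base\beta(f)$ for each ray $f$. This gives uniqueness. To see that $\tau$ is well-defined, let $f_1,f_2$ have the same base, and write $f_j=h\circ g_j$ as in Lemma~\ref{witness}(b), with $T$ small. Then both rays $\beta(f_j)=\beta(h)\circ g_j$ have the base $\beta(h)(r_T)$.

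Now take any $h\colon T\to\Gamma$ with $T$ small, a node $t$ of $T$, and a ray $u$ with base $t$. Then $\beta(h)(t)=\base\beta(h\circ u)=\tau(h(t))$. So $\tau\circ h=\beta(h)$ is a morphism. By Proposition~\ref{rel}, it remains to show that each edge, each end node, and each instance of $\equiv$, $\lesssim$, or $\approx$ in $\Gamma$ is the image of one in a small game under a morphism.

Rays take care of edges and end nodes. For $x\equiv x'$, take the union of a run through $x$ and a run through $x'$. For $Z_1\lesssim_xZ_2$, take the union of $Z_1$, $Z_2$, and a run through $x$. In both cases use perfect information, and keep the players and utilities of $\Gamma$.

For distinct $y\approx y'$, Lemma~\ref{witness}(c) applies unless one of them, say $y$, is a child of $r$. In that case put $x'=p(y')$, so that $x'\ne r$. Let $y_0$ be the child of $r$ with $y_0\preccurlyeq x'$, and let $y_0'$ be the child of $x'$ with $y_0'\approx y_0$. If $y_0=y$, let $T$ be one run through $y'$. Otherwise let $T$ be the union of three runs, through $y$, $y'$, and $y_0'$. Either way, the same actions leave $r$ and $x'$ within $T$. So $T$ becomes a small game if we keep the actions, players, and utilities of $\Gamma$ and let $\{r,x'\}$ be the only nonsingleton information set. Its inclusion is a morphism, and $y\approx y'$ in $T$.
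\end{proof}

\begin{npf}{local}\label{localp}
Part (a) implies (b) and (c), with the equivalence being the identity or reversal, and with $\beta$ being composition with the $\ep$-isomorphism. Part (b) implies (a) by Proposition~\ref{rigid}.

Now assume (c). Each $\beta(h)\circ\eta_T$ is a morphism $\ep T\to\Gamma'$, that is, a morphism $T\to\ep\Gamma'$. So $h\mapsto\beta(h)\circ\eta_T$ defines bijections $\Gm(T,\Gamma)\to\Gm(T,\ep\Gamma')$. By \eqref{nat}, these bijections and their inverses satisfy the hypothesis of Lemma~\ref{dense}. The two resulting morphisms between $\Gamma$ and $\ep\Gamma'$ are mutually inverse, by the uniqueness in that lemma. This proves (d), and hence (a).

In (e), necessity is clear. For sufficiency, apply (d) with $\Phi$ the identity and $\beta(h)=\tau\circ h$. Here $\ep=+1$ and each $\eta_T$ is the identity. The isomorphism given by (d) agrees with $\tau$ on the base of every ray, so it is $\tau$.
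\end{npf}

\begin{npf}{classify}\label{classifyp}
(a) Necessity follows from Proposition~\ref{rigid}. For sufficiency, use the identity or reversal, followed by a choice of isomorphic copies.

(b) Let $\Phi$ and $\Phi'$ have the pairs $(\ep,\eta)$ and $(\ep',\eta')$. If $\ep=\ep'$, the maps $\eta'_\Gamma\circ\eta_\Gamma^{-1}$ form a natural isomorphism. Conversely, if $\theta\colon\Phi\to\Phi'$ is a natural isomorphism, then $(\ep,\theta\circ\eta)$ is a pair for $\Phi'$, so $\ep=\ep'$ by uniqueness.

(c) The four categories are ample, are closed under isomorphism and reversal, and have different classes of objects. Apply (a).
\end{npf}

\section{For Finitely Branching Games}\label{appD}

We use the following form of Baire's theorem. A pointwise limit of a sequence of continuous functions from a nonempty compact metrizable space to $[-\infty,\infty]$ has a point of continuity (Kechris 1995, Theorem 24.14).

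\begin{lemma}\label{endo}
Suppose $\Gamma$ is finitely branching and its utility functions are of Baire class one. Then every bijective morphism $g\colon\Gamma\to\Gamma$ is an isomorphism.
\end{lemma}

\begin{proof}
The map $g$ is rooted, so it permutes the finitely many nodes of each depth. Hence any finite set of nodes is fixed pointwise by $g^N$ for some $N\ge1$. If $g(y)\approx g(y')$, choose such an $N$ for $\{y,y'\}$ and apply $g^{N-1}$ to get $y\approx y'$. In the same way $g$ reflects $\equiv$. By Proposition~\ref{rel}(b), it remains to show that $g$ reflects $\lesssim$.

Fix a decision node $x$ and an $N\ge1$ with $g^N(x)=x$. Put $u=U_{\kappa(x)}$ and $\sigma=\zeta_g^N$. Then $\sigma$ is a bijection of $\ZZ$, and (M4) for $g^N$ gives
\begin{equation}\label{mono}
u(Z)\le u(Z')\quad\text{implies}\quad u(\sigma Z)\le u(\sigma Z').
\end{equation}

We show that $u\circ\sigma=u$. Take a run $Z$, and put $a_n=u(\sigma^nZ)$ for each integer $n$. Suppose $a_0\neq a_1$. Since $-u$ also satisfies \eqref{mono} and is of Baire class one, we may assume $a_0<a_1$. By \eqref{mono}, $a_n\le a_{n+1}$ for all $n\ge0$. Also $a_{n-1}<a_n$ for all $n\le0$, since otherwise repeated use of \eqref{mono} would give $a_1\le a_0$. Thus
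\[a_n\le a_0\ \text{ for } n\le0,\qquad a_n\ge a_1\ \text{ for } n\ge1.\]
Each node is fixed by $g^{N\cdot k!}$ for all large $k$. So, for each $n$, both $\sigma^{n+k!}Z$ and $\sigma^{n-k!}Z$ converge to $\sigma^nZ$ as $k\to\infty$. Hence $\{\sigma^nZ\mid n\le0\}$ and $\{\sigma^nZ\mid n\ge1\}$ are both dense in the closure $K$ of their union. Therefore the restriction of $u$ to the compact set $K$ has no point of continuity. This contradicts Baire's theorem.

Finally, suppose $\zeta_g(Z_1)\lesssim_{g(x)}\zeta_g(Z_2)$. Applying $g^{N-1}$ gives $u(\sigma Z_1)\le u(\sigma Z_2)$. Since $u\circ\sigma=u$, this says $Z_1\lesssim_xZ_2$.
\end{proof}

\begin{npf}{csb}\label{csbp}
Part (a) clearly implies (b) and (c). Conversely, let $\tau'\colon\Gamma'\to\Gamma$ be as in (b) or (c), and put $g=\tau'\circ\tau$. Then $g$ is rooted, and maps the finitely many nodes of each depth to themselves injectively or surjectively. So $g$ is bijective, and it is an isomorphism by Lemma~\ref{endo}. In particular, $\tau$ is injective and $\tau'$ is surjective. In case (c), $\tau$ is thus bijective. In case (b), $\tau'$ is bijective, and hence so is $\tau$. In both cases the morphism $g^{-1}\circ\tau'$ is the inverse of $\tau$.
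\end{npf}

\begin{lemma}\label{limit}
Suppose $\Gamma$ and $\Gamma'$ are finitely branching, $\Gamma'$ has continuous utility functions, and every piece of $\Gamma$ is a piece of $\Gamma'$. Then there is a rooted injective morphism $\Gamma\to\Gamma'$.
\end{lemma}

\begin{proof}
The node set $X$ is countable, and $\ZZ\times\ZZ$ is separable and metrizable. For each decision node $x$, choose a countable dense subset $R_x$ of $\{(Z_1,Z_2)\mid Z_1\lesssim_xZ_2\}$. Choose finite sets of runs $\ZZ_1\subseteq\ZZ_2\subseteq\cdots$ such that the runs in $\ZZ_n$ cover all nodes of depth at most $n$, and each run occurring in some $R_x$ belongs to some $\ZZ_n$.

Let $T_n$ be the union of the runs in $\ZZ_n$. Its runs are exactly the members of $\ZZ_n$. Keep the actions, players, and utilities of $\Gamma$. Let two distinct decision nodes share an information set iff they do so in $\Gamma$ and both have depth less than $n$. Such nodes keep all their children, so $T_n$ is a game. Its inclusion makes it a piece of $\Gamma$. Hence there is a rooted injective morphism $f_n\colon T_n\to\Gamma'$.

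Each $f_n$ preserves depth, and $\Gamma'$ has finitely many nodes of each depth. By a diagonal argument, pass to a subsequence along which $f_n(x)$ is eventually constant for every $x$, and call the constant $\tau(x)$. Each edge, each end node, and each instance of $\approx$ or $\equiv$ in $\Gamma$ is present in $T_n$ for all large $n$. So $\tau$ is a rooted injective tree map which preserves $\approx$ and $\equiv$.

Take $(Z_1,Z_2)\in R_x$. For all large $n$ in the subsequence, (M4) gives $\zeta_{f_n}(Z_1)\lesssim_{\tau(x)}\zeta_{f_n}(Z_2)$. Each node of $\zeta_\tau(Z_j)=\tau(Z_j)$ eventually lies in $\zeta_{f_n}(Z_j)$, so $\zeta_{f_n}(Z_j)\to\zeta_\tau(Z_j)$. The relation $\lesssim_{\tau(x)}$ is closed, because the utilities of $\Gamma'$ are continuous. Hence $\zeta_\tau(Z_1)\lesssim_{\tau(x)}\zeta_\tau(Z_2)$. Finally, $\zeta_\tau$ is continuous, since it takes runs through a node $y$ to runs through $\tau(y)$. So the last inequality extends from $R_x$ to its closure, which gives (M4).
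\end{proof}

\begin{npf}{pieces}\label{piecesp}
Isomorphic games have the same pieces. Conversely, if the pieces are the same, Lemma~\ref{limit} gives rooted injective morphisms in both directions. These are isomorphisms by Proposition~\ref{csb}.
\end{npf}

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\labelwidth}{0pt}\setlength{\labelsep}{0pt}\setlength{\itemsep}{2pt}}
\item \textsc{Abramsky, S., and L. Reggio} (2023): ``Arboreal Categories: An Axiomatic Theory of Resources,'' \emph{Logical Methods in Computer Science}, 19(3).
\item \textsc{Ba\v{s}i\'c, B., P. Ellis, D. C. Ernst, D. Popovi\'c, and N. Sieben} (2023): ``Categories of Impartial Rulegraphs and Gamegraphs,'' arXiv:2312.00650.
\item \textsc{Clark, W. E., and G. M. Bergman} (1973): ``The Automorphism Class Group of the Category of Rings,'' \emph{Journal of Algebra}, 24, 80--99.
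\item \textsc{van Dobben de Bruyn, R.} (2019): ``Automorphisms of Categories of Schemes,'' arXiv:1906.00921.
\item \textsc{Duzi, M., P. Szeptycki, and W. Tholen} (2024): ``Infinitely Ludic Categories,'' arXiv:2401.03484.
\item \textsc{Duzi, M., P. Szeptycki, and W. Tholen} (2025): ``Categories of Games and their Fra\"iss\'e Theory,'' arXiv:2511.11642.
\item \textsc{Freyd, P.} (1964): \emph{Abelian Categories}. Harper and Row.
\item \textsc{Halin, R.} (1973): ``Automorphisms and Endomorphisms of Infinite Locally Finite Graphs,'' \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 39, 251--283.
\item \textsc{Isbell, J. R.} (1960): ``Adequate Subcategories,'' \emph{Illinois Journal of Mathematics}, 4, 541--552.
\item \textsc{Kawamori, T.} (2026): ``Category of Strategic Games and Presheaf Corresponding to Solution Concepts or Welfare Criteria,'' arXiv:2608.08310.
\item \textsc{Kechris, A. S.} (1995): \emph{Classical Descriptive Set Theory}. Springer.
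\item \textsc{Streufert, P. A.} (2020): ``The Category of Node-and-Choice Extensive-Form Games,'' arXiv:2004.11196.
\item \textsc{Streufert, P. A.} (2021): Earlier version of Streufert 2026, arXiv:2105.11398, May 2021.
\item \textsc{Streufert, P. A.} (2026): ``The Category Gm for Extensive-Form Games,'' arXiv:2105.11398, version of September 10, 2026.
\item \textsc{Tohm\'e, F., and I. Viglizzo} (2023): ``A Categorical Representation of Games,'' arXiv:2309.15981.
\item \textsc{Tyomkyn, M.} (2009): ``A Proof of the Rooted Tree Alternative Conjecture,'' \emph{Discrete Mathematics}, 309; arXiv:0812.1121.
\end{list}
\endgroup

\end{document}
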